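# An efficient estimator that dominates least squares in the functional concurrent model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the functional concurrent model with $q$ continuous real covariates on a compact interval and i.i.d. Gaussian noise curves whose covariance operator is completely unknown. The design is assumed to have full rank at each time and, if $q\le2$, a column space that varies with time. For every sample size $n\ge\max(3,q+1)$, we construct an estimator whose $L^2$ risk is strictly smaller than that of pointwise least squares, for every coefficient function and every injective noise covariance. For nondegenerate i.i.d. covariates with a finite second moment, this estimator is also asymptotically efficient: on every ball it attains the minimax constant of the problem with known covariance. Its risk can then be of smaller order than that of least squares. We obtain the same results for seemingly unrelated regressions, where no translation equivariant estimator has both properties.

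**MSC subject classifications:** Primary 62J07, 62C15; secondary 62R10, 62G20.

**Keywords and phrases:** Functional data, concurrent model, ridge regression, Stein phenomenon, seemingly unrelated regressions.

## 1. Introduction

Functional data analysis treats each observed curve as a single object, so that inference can use the dependence between its values (Ramsay and Silverman [15]). We ask whether this dependence can be used without ever losing accuracy in the Functional Concurrent Model (FCM)

$$Y_i(t)=X_i(t)\beta(t)+\epsilon_i(t),\qquad i=1,\dots,n. \tag{1.1}$$

Here $X_i(t)$ is a row of $q$ covariates and $\beta$ is an unknown $\mathbb R^q$-valued function. The basic cases are a slope alone ($q=1$) and a slope with an intercept ($q=2$).

The usual estimator applies least squares at each time. One way to improve it is shrinkage. Manrique, Crambes and Hilgert [14] introduced a ridge estimator for the FCM, following the theorem of Hoerl and Kennard [11] that some amount of regularization always helps. That amount depends on the unknown parameters. For data-driven choices, the evidence in [14] that regularization beats least squares is numerical.

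A second way is to use the correlation along the curves, which pointwise methods ignore (see Şentürk and Müller [16]). On a finite grid, (1.1) is the system of seemingly unrelated regressions of Zellner [20]. Feasible generalized least squares (GLS) is then asymptotically efficient. However, Zellner [21] showed that in finite samples it can be worse than least squares when the correlations are small.

Exact domination with an unknown covariance matrix was obtained by Berger et al. [4] and Gleser [10], and by Chételat and Wells [6] in high dimension under invariant loss. These results use a Wishart matrix that is independent of the estimator. The FCM generally provides no such matrix, because the residual at one time is correlated with the estimation error at another. For general covariances in high or infinite dimension, the shrinkage results of Wang et al. [19] and of Utpala and Sriperumbudur [18] are asymptotic.

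Our objective is a single estimator that beats least squares at each sample size and is asymptotically as accurate as if the noise covariance were known. We first prove a Stein effect for the FCM. We then use the resulting gain to pay for the possible loss of a ridge-regularized GLS correction. To our knowledge, the domination result is new for $q\le2$, and its combination with efficiency is new for every $q$.

Section 2 defines the estimator and Section 3 states its properties. Section 4 gives two applications and Section 5 concludes. The proofs are collected in Section 6.

## 2. Estimator and hypotheses

### 2.1. Notations and general hypotheses

Let $I$ be a compact metric space with a finite Borel measure $\mu$ of full support, for instance an interval or a finite grid. Let $H=L^2(I,\mu)$. All functions are real.

A continuous matrix-valued function is identified with the operator of multiplication by it, so that $X_i$ maps $H^q$ to $H$. The symbol $*$ denotes the adjoint, $|\cdot|$ a Euclidean norm, $\|\cdot\|$ a Hilbert or operator norm, and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. We assume the following.

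**(A1)** The $X_i$ are continuous and $\beta\in H^q$. The $\epsilon_i$ are i.i.d. centered Gaussian elements of $H$ with covariance operator $\Gamma$.

**(A2)** For some $n_0$ with $\max(3,q+1)\le n_0\le n$, the matrix $\mathbf X(t)$ with rows $X_1(t),\dots,X_{n_0}(t)$ has rank $q$ for every $t$. If $q\le2$, its column space takes at least three different values as $t$ varies.

One may take $n_0=n$. On an interval, the last condition only says that the column space is not constant. For $q=1$, this means that the covariate curves are not all proportional.

Put $G=\sum_{i=1}^nX_i^*X_i$ and $P_i=G^{-1}X_i^*$. The least squares estimator and the risk of an arbitrary estimator $\check\beta$ are

$$\hat\beta=\sum_{i=1}^nP_iY_i,\qquad \mathcal R(\check\beta)=\mathbb E\|\check\beta-\beta\|^2 .$$

The expectation $\mathbb E$ is conditional on the covariates.

### 2.2. The estimator

The first $n_0$ curves provide a Stein correction, constructed in Section 6.1.

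**Proposition 2.1.** *Assume (A1) and (A2). There are disjoint closed sets $I_1,\dots,I_d$ with nonempty interiors, $d\le3$, and statistics $g\in H^q$ and $h\ge0$ of $Y_1,\dots,Y_{n_0}$, all constructed from $X_1,\dots,X_{n_0}$, such that the following holds for every $\beta$ and $\Gamma$.*

*(a) We have $\|g\|^2\le h$, $\mathbb Eh<\infty$ and*

$$\mathbb E\Big\langle\sum_{i\le n_0}X_i^*\epsilon_i,\ g\Big\rangle\ge\mathbb Eh .$$

*(b) Let $\underline v=\min_j\mathbb E\int_{I_j}\epsilon_1^2\,d\mu$. For each $\alpha\in(0,1)$ there is $c_\alpha>0$, independent of $(\beta,\Gamma)$, such that, with the convention $0/0=0$,*

$$\mathbb P\Big(h\ge\frac{c_\alpha\,\underline v^2}{\underline v+\|\beta\|^2}\Big)\ge1-\alpha .$$

Fix integers $r\ge1$ and $m\ge2q+8r$, and set

$$\kappa=\|G\|^{-2},\qquad \varpi^2=\sum_{i=1}^n\|P_i\|^2,\qquad \eta=55\,r\sqrt{q/m}.$$

Suppose for the moment that $n>n_0+m$. The next $m$ curves estimate the covariance. Let $R_i$ be the residual curves of the pointwise least squares fit within this group, and put

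$$\hat\Gamma=\frac1m\sum_{i=n_0+1}^{n_0+m}R_i\otimes R_i,\qquad \hat v=\operatorname{tr}\hat\Gamma .$$

The remaining indices form a set $E$. Let $\mathcal K$ be the Hilbert space of families $K=(K_i)_{i\in E}$ of Hilbert–Schmidt operators from $H$ to $H^q$ such that $\sum_EK_iX_i=0$, with $\|K\|_{\mathcal K}^2=\sum_E\|K_i\|_{HS}^2$. Each $K\in\mathcal K$ defines an unbiased estimator $\hat\beta_K=\hat\beta-\sum_EK_iY_i$. Its gain $\mathcal R(\hat\beta)-\mathcal R(\hat\beta_K)$ equals

$$\Delta(K,\Gamma)=\sum_{i\in E}\big\{2\operatorname{tr}(P_i\Gamma K_i^*)-\operatorname{tr}(K_i\Gamma K_i^*)\big\}.$$

We maximize the estimated gain under a ridge-type penalty:

$$\hat K=\operatorname*{arg\,max}_{K\in\mathcal K}\big\{\Delta(K,\hat\Gamma)-\eta\hat v\operatorname{pen}(K)\big\},\qquad \operatorname{pen}(K)=\|K\|_{\mathcal K}^2+2\varpi\|K\|_{\mathcal K}. \tag{2.1}$$

As in robust least squares (El Ghaoui and Lebret [8]), the penalty bounds the effect of an error in the input, here $\hat\Gamma$. When $\hat v>0$ the criterion is strongly concave, so $\hat K$ exists, is unique and depends continuously on the residuals.

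Our estimator is

$$\tilde\beta=\hat\beta-\kappa\,Gg-a\sum_{i\in E}\hat K_iY_i,\qquad a=\min\Big\{1,\frac{e^r\kappa h}{2\varpi^2\hat v}\Big\}. \tag{2.2}$$

If $n\le n_0+m$ or $\hat v=0$, we set $a=0$ and omit the last term. The weight $a$ keeps the expected loss from that term below the Stein gain.

## 3. Properties of the estimator

### 3.1. Domination of least squares

**Theorem 3.1.** *Assume (A1) and (A2). There is $c>0$, depending only on $X_1,\dots,X_{n_0}$ and $(I,\mu)$, such that for every $\beta$ and every $\Gamma$,*

$$\mathcal R(\tilde\beta)\le\mathcal R(\hat\beta)-\frac{c}{\|G\|^2}\,\frac{\underline v^2}{\underline v+\|\beta\|^2}.$$

*In particular, $\mathcal R(\tilde\beta)<\mathcal R(\hat\beta)$ whenever $\Gamma$ is injective.*

**Remark 3.2.** No smoothness of $\beta$ and no condition on the eigenvalues of $\Gamma$ is needed. The gain is positive as soon as the noise has positive variance on each $I_j$, even if $\Gamma$ has rank one.

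For $q\ge3$, a Stein effect is already present at each fixed time (Berger [2]). For $q\le2$, the cases studied in [14], least squares is admissible in each fixed-time problem (James and Stein [12]). The improvement then comes from combining different times.

### 3.2. Efficiency

**Theorem 3.3.** *Assume (A1), (A2) and $n>n_0+m$. For every $\beta$ and $\Gamma$,*

$$\mathcal R(\tilde\beta)\le\inf_{K\in\mathcal K}\big\{\mathcal R(\hat\beta_K)+2\eta\operatorname{tr}(\Gamma)\operatorname{pen}(K)\big\}+\mathbb E(1-a)\,\mathcal R(\hat\beta).$$

To pass to the limit, we consider random covariates and write $\mathbb E_X$ for the expectation over them.

**(A3)** The $X_i$ are i.i.d. copies of a continuous random function $X$, independent of the noise, with $\mathbb E_X\sup_t|X(t)|^2<\infty$. The matrix $D(t)=\mathbb E_X[X(t)^*X(t)]$ is invertible for every $t$. Almost surely, the conditions of (A2) hold for some $n_0$, and we take the smallest one.

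For $\nu>0$, let $J_\nu=\mathbb E_X[X^*(\Gamma+\nu)^{-1}X]$. As $\nu\downarrow0$, the positive operators $J_\nu^{-1}$ decrease to a strong limit $\Sigma$. We define

$$V(\Gamma)=\operatorname{tr}\Sigma .$$

**Theorem 3.4.** *Assume (A1) and (A3), and let $\Gamma$ be injective. Define $\tilde\beta_n$ by (2.2) with $r=\lceil2\log n\rceil$ and $m=2q+8r+\lceil n^{2/3}\rceil$. For almost every sequence of covariates:*

*(a) $\mathcal R(\tilde\beta_n)<\mathcal R(\hat\beta)$ for every $n\ge n_0$ and every $\beta$;*

*(b) for every ball $\mathcal B\subset H^q$ of finite positive radius,*

$$\lim_{n\to\infty}n\sup_{\beta\in\mathcal B}\mathcal R(\tilde\beta_n)=\lim_{n\to\infty}n\inf_{\check\beta}\sup_{\beta\in\mathcal B}\mathcal R(\check\beta)=V(\Gamma)<\infty .$$

*The infimum is over all estimators, including those that use $\Gamma$ and $\mathcal B$.*

### 3.3. Further results

The next result shows that two of our restrictions are necessary.

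**Proposition 3.5.** *Assume (A1), and let $G(t)$ be invertible for every $t$. Let $\check\beta$ satisfy $\mathcal R(\check\beta)\le\mathcal R(\hat\beta)$ for all $\beta$ and all injective $\Gamma$. Then, for every injective $\Gamma$:*

*(a) if $n=q$, we have $\check\beta=\hat\beta$ almost surely, whatever $\beta$;*

*(b) if $I$ is finite, we have $\sup_{\beta\in H^q}\mathcal R(\check\beta)=\mathcal R(\hat\beta)$.*

By (a), the sample size in (A2) is the smallest possible for every $q\ge2$. This includes the model with intercept of [14]. By (b), the ball in Theorem 3.4 cannot in general be replaced by the whole space.

## 4. Applications

When $I$ is finite, (1.1) is a system of seemingly unrelated regressions with $q$ regressors per equation. Let $\hat\beta_{GLS}$ be the GLS estimator computed with the true covariance.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.4 with $I$ finite, $\tilde\beta_n$ strictly dominates least squares for all $n\ge n_0$, and almost surely*

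$$\sup_{\beta\in\mathcal B}\mathcal R(\tilde\beta_n)\big/\mathcal R(\hat\beta_{GLS})\longrightarrow1 .$$

Feasible GLS estimators are translation equivariant, so their risk does not depend on $\beta$. By Proposition 3.5(b), such an estimator cannot beat least squares at one invertible covariance without losing at another.

For curves, the gain can change the order of the risk.

**Corollary 4.2.** *Let $q=1$ and $I=[0,1]$ with Lebesgue measure. Suppose that the $X_i-1$ and the $\epsilon_i$ are independent Brownian motions. Then $V(\Gamma)=0$ and, almost surely,*

$$\sup_{\beta\in\mathcal B}\mathcal R(\tilde\beta_n)\big/\mathcal R(\hat\beta)\longrightarrow0 .$$

The estimator does not use the fact that the noise is Brownian, and it is no worse than least squares under any other i.i.d. Gaussian noise. The infinite information that a rough covariate can carry about a constant slope is known in spatial statistics; see Datta and Stein [7].

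## 5. Conclusions

In the Gaussian FCM, the correlation along the curves can be exploited up to the efficiency bound while least squares is dominated at every sample size covered by (A2).

Our constants are conservative, and the GLS correction may become active only for very large $n$. We make no claim about numerical performance in moderate samples. We have not settled the case $q=1$, $n=2$. For a model on the real line, as in [14], one can apply (2.2) on a compact interval and keep least squares elsewhere. This gives domination in $L^2(\mathbb R)$ whenever least squares has finite risk, but our efficiency result concerns the compact interval only.

## 6. Proofs

### 6.1. Proof of Proposition 2.1

We follow the unbiased risk approach of Stein [17]. As in Gleser [10], the correction is a derivative of an auxiliary function. Scaling separate blocks by their own residual variances is in the spirit of Berger and Bock [3], and the link between admissibility and a diffusion generator is due to Brown [5]. Our generator comes from rotations of the sample. We remove its cross terms between blocks by a corrector, a device from homogenization [1].

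In this subsection only the first $n_0$ curves are used, and $Y,\epsilon$ belong to $\mathcal E=L^2(I;\mathbb R^{n_0})$. Let $\Pi^\perp(t)$ be the orthogonal projector onto the column space of $\mathbf X(t)$. Then $\Pi(t)=\mathrm{Id}-\Pi^\perp(t)$ is continuous in $t$ and has rank $k=n_0-q$.

Sums over $A$ run through the matrices $e_ie_j^*-e_je_i^*$ with $i<j\le n_0$. Direct calculation gives, for every square matrix $B$,

$$\sum_AABA=B^*-(\operatorname{tr}B)\,\mathrm{Id}. \tag{6.1}$$

For a smooth function $F$ on an open subset of $\mathcal E$, define

$$V_AF(y)=\mathrm DF(y)[A\Pi y],\qquad \mathcal L=\sum_AV_A^2 ,$$

where $\mathrm D$ is the Fréchet derivative. Given a constant matrix $W$, we attach to $z\in\mathcal E$ the quantities

$$x=W\Pi^\perp z,\qquad u=\Pi z,\qquad \zeta_A=W\Pi^\perp Au,\qquad S(u)=\sum_A\zeta_A\otimes\zeta_A .$$

Using (6.1) and $\Pi^\perp u=0$, we obtain

$$V_Ax=\zeta_A,\qquad V_Au=\Pi Au,\qquad \sum_AV_A\zeta_A=0,\qquad \sum_A|\Pi^\perp Au|^2=q|u|^2 . \tag{6.2}$$

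**Lemma 6.1.** *Under (A2), there are sets $I_1,\dots,I_d$ as in Proposition 2.1, a matrix $W$, a number $\delta>0$, and a continuous quadratic map $\chi$ from $\Pi\mathcal E$ to the bounded operators on $\mathcal E$, such that*

$$\operatorname{tr}S(u)\ge\|2S(u)-\mathcal L\chi(u)\|+\delta \tag{6.3}$$

*whenever $u\in\Pi\mathcal E$ vanishes outside $\bigcup_jI_j$ and $\int_{I_j}|u|^2d\mu=1$ for every $j$.*

*Proof.* The nonzero eigenvalues of $S(u)$ are those of the quadratic form $c\mapsto\|W\Pi^\perp A_cu\|^2$, where $A_c=\sum_Ac_AA$. We distinguish three cases.

*Case 1: $q\ge3$.* Take $d=1$, $I_1=I$, $W=\mathrm{Id}$ and $\chi=0$. The nonzero singular values of an antisymmetric matrix come in pairs, so $\|A_c\|\le|c|$. Hence $\|S\|\le1$, while $\operatorname{tr}S=q$ by (6.2). We can take $\delta=q-2$.

*Case 2: $q\le2$ and $k\ge2$.* Take $W=\mathrm{Id}$. For $s,t\in I$, consider the following operators on square matrices, with the Frobenius inner product:

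$$pB=\Pi(s)B\Pi(t),\qquad \tau_AB=p\big(A(pB)-(pB)A\big),\qquad L_{st}=\sum_A\tau_A^2-(\mathrm{Id}-p).$$

The map $p$ is an orthogonal projector and each $\tau_A$ is skew-adjoint. Thus $L_{st}B=0$ implies $B=pB$ and $\tau_AB=0$. By linearity, the latter then holds for every antisymmetric $A$.

We claim that $L_{st}$ is invertible when $\Pi(s)\ne\Pi(t)$. Let $L_{st}B=0$. Since the two projectors have equal rank, there is $w$ with $\Pi(t)w=0$ and $w'=\Pi(s)w\ne0$. As $k\ge2$, there is a vector $w''\neq0$ in the range of $\Pi(s)$ that is orthogonal to $w'$. For $A=ww''^*-w''w^*$ we have $BA\Pi(t)=0$, and therefore

$$0=\tau_AB=w'\,(w''^*B)-w''\,(w'^*B).$$

Hence $w'^*B=w''^*B=0$. The vector $w'$ and all such $w''$ span the range of $\Pi(s)$, so $B=0$. This proves the claim.

Choose three points with distinct projectors. Let $I_1,I_2,I_3$ be closed balls around them, so small that $\Pi(s)\ne\Pi(t)$ whenever $s$ and $t$ lie in different balls. By compactness, $L_{st}^{-1}$ is bounded on these pairs.

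The operator $S(u)$ has kernel $\Lambda_{st}(u(s)u(t)^*)$, where

$$\Lambda_{st}B=\sum_A\Pi^\perp(s)ABA^*\Pi^\perp(t).$$

Let $\chi(u)$ have kernel $2\Lambda_{st}L_{st}^{-1}(u(s)u(t)^*)$ when $s$ and $t$ lie in different balls, and zero otherwise. Then $\|\chi(u)\|_{HS}\le C\|u\|^2$.

By (6.2), $V_A(u(s)u(t)^*)=\tau_A(u(s)u(t)^*)$, so $\mathcal L$ acts on this matrix as $L_{st}$. Therefore $\mathcal L\chi$ is exactly the part of $2S$ outside its three diagonal blocks. Each diagonal block of $S$ is positive with trace $q$. It follows that $\|2S-\mathcal L\chi\|\le2q$ and $\operatorname{tr}S=3q$, and we can take $\delta=q$.

*Case 3: $q=2$ and $k=1$.* Here $n_0=3$, and we take $\chi=0$. Since $\Pi A\Pi=0$, we have $\Pi^\perp A_cu=\omega\times u$, where $c\mapsto\omega$ is a linear isometry of $\mathbb R^3$.

Choose two points at which the ranges of $\Pi$ are spanned by unit vectors $\rho_1,\rho_2$ with $\gamma=|\langle\rho_1,\rho_2\rangle|<1$. Use an orthonormal basis whose third vector $\rho_3$ is orthogonal to both. In this basis let $W=\operatorname{diag}(w,w,1)$, with $2w^2=1+\gamma$.

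Let $I_1,I_2$ be closed balls around the two points. As their radii tend to zero, the form $\omega\mapsto\|W(\omega\times u)\|^2$ converges, uniformly in $u$, to

$$(1+\gamma)\langle\omega,\rho_3\rangle^2+\sum_{j=1}^2\langle\omega,\rho_j\times\rho_3\rangle^2 .$$

Its eigenvalues are $1+\gamma$, $1+\gamma$ and $1-\gamma$. For small radii, (6.3) therefore holds with $\delta=(1-\gamma)/2$. □

Put $s_j(y)=\int_{I_j}|\Pi y|^2d\mu$ and $\Omega=\{y:\min_js_j(y)>0\}$.

**Lemma 6.2.** *Let $f$ be continuous on $\mathcal E$ and $C^1$ on $\Omega$, with $\|\nabla f(y)\|\le C\|y\|$ there. If $Y\in\Omega$ almost surely, then for each $A$,*

$$\mathbb E\big\langle\mathbf X^*\epsilon,\ (\mathbf X^*\mathbf X)^{-1}\mathbf X^*A\nabla f(Y)\big\rangle=\mathbb E\,V_Af(Y).$$

*Proof.* The path $Y_\theta=\mathbf X\beta+e^{\theta A}\epsilon$ has period $2\pi$, and $e^{\theta A}\epsilon$ has the law of $\epsilon$, whatever $\Gamma$.

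If $Y\in\Omega$, each $s_j(Y_\theta)$ is a nonzero trigonometric polynomial. Hence $f(Y_\theta)$ is continuous, and it has a bounded continuous derivative outside a finite subset of $[0,2\pi]$. This derivative integrates to zero over the period. Fubini's theorem gives $\mathbb E\langle\nabla f(Y),A\epsilon\rangle=0$. It remains to substitute $\epsilon=\Pi Y+\mathbf X(\mathbf X^*\mathbf X)^{-1}\mathbf X^*\epsilon$ and use $A^*=-A$. □

*Proof of Proposition 2.1.* For a constant $N_0\ge1$, set

$$N=N_0+\|x\|^2,\qquad Q=\frac{\langle x,\chi(u)x\rangle}{N^2},\qquad \Phi=\frac12\log N+Q .$$

The constants $C$ below depend on the design but not on $N_0$. For $\|u\|\le2$ and $i+j\le2$, differentiation gives

$$\|\mathrm D_x^i\mathrm D_u^jQ\|\le CN^{-1-i/2},\qquad \|\mathrm D_x^i\log N\|\le CN^{-i/2}\quad(i\ge1). \tag{6.4}$$

By (6.2),

$$\mathcal L\Big(\frac12\log N\Big)=\frac{\operatorname{tr}S}{N}-\frac{2\langle x,Sx\rangle}{N^2}.$$

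In $\mathcal LQ$, the terms that contain no derivative in $x$ add up to $\langle x,(\mathcal L\chi)x\rangle/N^2$. By (6.4), the others are at most $CN^{-3/2}$ in absolute value. For $u$ as in Lemma 6.1, we thus have

$$\mathcal L\Phi\ge\frac{\operatorname{tr}S-\|2S-\mathcal L\chi\|}{N}-\frac{C}{N^{3/2}}\ge\frac{\delta}{2N}, \tag{6.5}$$

once $N_0$ is fixed large enough. Moreover, (6.4) shows that $\Psi_A=V_A\Phi$ satisfies

$$|\Psi_A|+\|\mathrm D_u\Psi_A\|\le CN^{-1/2},\qquad \|\mathrm D_x\Psi_A\|\le CN^{-1}. \tag{6.6}$$

For $y\in\Omega$, define

$$z(y)=\sum_js_j^{-1/2}\mathbf 1_{I_j}\,y,\qquad \phi(y)=\Big(\sum_js_j^{-1}\Big)^{-1},\qquad f_A(y)=\phi(y)\Psi_A(z(y)).$$

From now on $x$, $u$ and $N$ are evaluated at $z(y)$, so $u$ meets the conditions of Lemma 6.1. Set $f_A=0$ outside $\Omega$. This extension is continuous because $|f_A|\le C\min_js_j$.

Antisymmetry of $A$ gives $V_As_j=0$. Hence $V_A\phi=0$ and $\mathrm Dz(y)[A\Pi y]=A\Pi z(y)$. By (6.5),

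$$\sum_AV_Af_A=\phi\cdot(\mathcal L\Phi)\circ z\ \ge\ h_0:=\frac{\delta\phi}{2N}.$$

Next, $\|\nabla\log s_j\|=2s_j^{-1/2}\le2\phi^{-1/2}$. It follows that

$$\|\nabla\phi\|\le2\phi^{1/2},\qquad \|\mathrm D_yu\|\le C\phi^{-1/2},\qquad \|\mathrm D_yx\|\le C\phi^{-1/2}N^{1/2}.$$

With (6.6), this yields $\|\nabla f_A\|^2\le C\phi/N\le C\|y\|^2$. Therefore

$$g_0=(\mathbf X^*\mathbf X)^{-1}\mathbf X^*\sum_AA\nabla f_A$$

satisfies $\|g_0\|^2\le C_1h_0$ for a constant $C_1>0$. We define $g=g_0(Y)/C_1$ and $h=h_0(Y)/C_1$ if $Y\in\Omega$, and $g=0$, $h=0$ otherwise.

Let $v_j=\mathbb E\int_{I_j}\epsilon_1^2\,d\mu$. The variable $s_j(Y)$ is the squared norm of a centered Gaussian vector and has mean $kv_j$. If $\underline v=0$, then $g$ and $h$ vanish almost surely and both assertions are trivial. Otherwise $Y\in\Omega$ almost surely, and Lemma 6.2 proves (a).

For (b), consider $\xi=\sum_l\lambda_l\xi_l^2$, with independent standard normal $\xi_l$ and nonnegative weights of sum one. For $b>0$,

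$$\mathbb P(\xi\le b)\le e\,\mathbb Ee^{-\xi/b}\le e\,(1+2/b)^{-1/2}.$$

By this bound and Markov's inequality, with probability at least $1-\alpha$ we have $s_j\ge c'v_j$ and $\int_{I_j}|\epsilon|^2d\mu\le C'v_j$ for all $j$, with constants independent of $(\beta,\Gamma)$. On this event, $\phi\ge c'\underline v/3$ and $N\le C''(1+\|\beta\|^2/\underline v)$. This proves (b). □

### 6.2. Proofs of Theorems 3.1 and 3.3

Both theorems are trivial if $\Gamma=0$, so we assume $v=\operatorname{tr}\Gamma>0$. We write $\|\cdot\|_p$ for the $L^p$ norm of a real random variable.

**Lemma 6.3.** *Let $e_\Gamma=\|\hat\Gamma-\Gamma\|_{HS}$ and $Z=e_\Gamma/\hat v$. Then $\hat v>0$ almost surely, and*

$$\mathbb E\hat v\le v,\qquad \mathbb Ee_\Gamma\le\eta v,\qquad \mathbb E(Z/\eta)^r\le e^{-r}.$$

*Proof.* Let $\epsilon$ and $R$ be the noise and residual vectors of the second group. At each time $R$ is an orthogonal projection of $\epsilon$, of corank at most $q$. Thus $\|R\|\le\|\epsilon\|$, which gives $\mathbb E\hat v\le v$, and $\mathbb E\|\epsilon-R\|^2\le qv$. Furthermore,

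$$e_\Gamma\le\Big\|\frac1m\sum_i\epsilon_i\otimes\epsilon_i-\Gamma\Big\|_{HS}+\frac2m\|\epsilon\|\,\|\epsilon-R\| .$$

The first term has second moment $(v^2+\|\Gamma\|_{HS}^2)/m\le2v^2/m$. A centered Gaussian vector $\xi$ satisfies $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2$. Hence

$$\|e_\Gamma\|_2\le(\sqrt2+2\sqrt{3q})\,v/\sqrt m\le5v\sqrt{q/m}\le\eta v .$$

A Gaussian polynomial $F$ of degree at most two satisfies $\|F\|_p\le(p-1)\|F\|_2$ for $p\ge2$ (Janson [13, Ch. 5]). Minkowski's inequality, applied to the sum of squared coordinates, extends this to Hilbert-valued polynomials. So $\|e_\Gamma\|_{2r}\le10\,rv\sqrt{q/m}$.

Let $\sigma^2(t)$ be the noise variance, defined almost everywhere by the Karhunen–Loève expansion. Then $m\hat v/v$ is the average of $|R(t)|^2/\sigma^2(t)$ under the probability measure $\sigma^2d\mu/v$. Each of these variables is chi-squared with at least $m-q$ degrees of freedom. By Jensen's inequality,

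$$\mathbb E(m\hat v/v)^{-2r}\le(m-q-4r)^{-2r}\le(m/2)^{-2r}.$$

Thus $\|1/\hat v\|_{2r}\le2/v$. Hölder's inequality gives $\|Z\|_r\le20r\sqrt{q/m}\le\eta/e$. □

*Proof of Theorem 3.1.* Let $\beta^S=\hat\beta-\kappa Gg$. We have $G(\hat\beta-\beta)=\sum_iX_i^*\epsilon_i$, and the terms with $i>n_0$ are centered and independent of $g$. By Proposition 2.1(a),

$$\mathcal R(\beta^S)\le\mathcal R(\hat\beta)-2\kappa\,\mathbb Eh+\kappa^2\|G\|^2\,\mathbb Eh=\mathcal R(\hat\beta)-\kappa\,\mathbb Eh . \tag{6.7}$$

Now let $n>n_0+m$. For positive trace-class operators $\Gamma'$ and $\Gamma''$, completing the square and the Cauchy–Schwarz inequality give, respectively,

$$\Delta(K,\Gamma')\le\varpi^2\operatorname{tr}\Gamma',\qquad |\Delta(K,\Gamma')-\Delta(K,\Gamma'')|\le\|\Gamma'-\Gamma''\|_{HS}\operatorname{pen}(K). \tag{6.8}$$

Let $\hat M$ be the maximum of the criterion in (2.1). Taking $K=0$ shows that $\hat M\ge0$, and then (6.8) implies $\operatorname{pen}(\hat K)\le\varpi^2/\eta$. Using (6.8) again, together with $(b-1)_+\le b^r$ for $b\ge0$, we get

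$$\Delta(\hat K,\Gamma)\ge\hat M-(e_\Gamma-\eta\hat v)\operatorname{pen}(\hat K)\ge\hat M-\varpi^2\hat v\,(Z/\eta)^r .$$

Since $\sum_E\hat K_iY_i=\sum_E\hat K_i\epsilon_i$, conditioning on the first $n_0+m$ curves yields

$$\mathcal R(\tilde\beta)=\mathcal R(\beta^S)-\mathbb E\,\Delta(a\hat K,\Gamma).$$

By concavity, $\Delta(a\hat K,\Gamma)\ge a\Delta(\hat K,\Gamma)$. By definition, $a\varpi^2\hat v\le e^r\kappa h/2$. The variables $h$ and $Z$ are independent, so Lemma 6.3 gives

$$\mathbb E\,\Delta(a\hat K,\Gamma)\ge\mathbb E(a\hat M)-\frac\kappa2\,\mathbb Eh .$$

Together with (6.7), this proves

$$\mathcal R(\tilde\beta)\le\mathcal R(\hat\beta)-\frac\kappa2\,\mathbb Eh-\mathbb E(a\hat M). \tag{6.9}$$

The stated inequality follows from (6.9), or from (6.7) when $n\le n_0+m$, and from Proposition 2.1(b) with $\alpha=1/2$. If $\Gamma$ is injective, then $\underline v>0$ because each $I_j$ has positive measure. □

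*Proof of Theorem 3.3.* For a fixed $K\in\mathcal K$, (6.8) gives $\hat M\ge\Delta(K,\Gamma)-(e_\Gamma+\eta\hat v)\operatorname{pen}(K)$. By Lemma 6.3,

$$\mathbb E(a\hat M)\ge\Delta(K,\Gamma)-\mathbb E(1-a)\,\Delta(K,\Gamma)-2\eta v\operatorname{pen}(K).$$

Insert this in (6.9) and use $\Delta(K,\Gamma)=\mathcal R(\hat\beta)-\mathcal R(\hat\beta_K)\le\mathcal R(\hat\beta)$. □

### 6.3. Proof of Theorem 3.4

Part (a) is contained in Theorem 3.1. We prove (b) in three steps.

*Step 1: the limiting covariances.* Put

$$B_0(X)=D^{-1}X^*,\qquad B_\nu(X)=J_\nu^{-1}X^*(\Gamma+\nu)^{-1}\quad(\nu>0),$$

and let $C_\nu=\mathbb E_X[B_\nu\Gamma B_\nu^*]$ for $\nu\ge0$. The operator $C_0$ is trace-class.

Since $\mathbb E_X[(B_0-B_\nu)X]=0$, both $\mathbb E_X[(B_0-B_\nu)(\Gamma+\nu)B_\nu^*]$ and $\mathbb E_X[(B_0-B_\nu)B_0^*]$ vanish. Hence

$$J_\nu^{-1}=C_\nu+\nu\,\mathbb E_X[B_\nu B_\nu^*]\le C_0+\nu\,\mathbb E_X[B_0B_0^*],\qquad \mathbb E_X[B_0B_0^*]\le\mathbb E_X[B_\nu B_\nu^*].$$

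It follows that $C_\nu\le J_\nu^{-1}$, $C_\nu\le C_0$ and $\Sigma\le C_0$. Thus $V(\Gamma)<\infty$. Fatou's lemma over an orthonormal basis, with domination by $C_0$, gives

$$\limsup_{\nu\downarrow0}\operatorname{tr}C_\nu\le V(\Gamma). \tag{6.10}$$

*Step 2: the upper bound.* Fix a rational $\nu>0$ and let $M=\nu(\Gamma+\nu)^{-1}$. Put $G_E=\sum_EX_i^*X_i$ and $G_M=\sum_EX_i^*MX_i$. Since $m=o(n)$, the strong law in separable Banach spaces gives, almost surely in operator norm,

$$G/n\to D,\qquad G_E/n\to D,\qquad G_M/n\to\nu J_\nu .$$

Also $\sum_{i\le n}\|X_i\|^2=O(n)$, so $\varpi^2=O(1/n)$. For large $n$, define

$$K_i=P_i-G^{-1}G_EG_M^{-1}X_i^*M=G^{-1}\big\{X_i^*(\mathrm{Id}-M)-(G_E-G_M)G_M^{-1}X_i^*M\big\}.$$

The first expression shows that $\sum_EK_iX_i=0$. As $\mathrm{Id}-M$ is Hilbert–Schmidt, we have $\|G_E-G_M\|_{HS}=O(n)$. The second expression then gives $\|K_i\|_{HS}\le C\|X_i\|/n$. Hence $K\in\mathcal K$ and $\operatorname{pen}(K)=O(1/n)$.

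For $i\in E$ we have $P_i-K_i=n^{-1}U_nB_\nu(X_i)$, where

$$U_n=G^{-1}G_E\,(G_M/n)^{-1}\,\nu J_\nu\longrightarrow\mathrm{Id}.$$

The indices outside $E$ contribute $O(m/n^2)$ to $\mathcal R(\hat\beta_K)$. The strong law therefore gives $\limsup_nn\mathcal R(\hat\beta_K)\le\operatorname{tr}C_\nu$.

Finally, $e^r\ge n^2$ and $\kappa^{-1}=O(n^2)$, so

$$\mathbb E(1-a)\le\mathbb P(h<C\hat v/n).$$

This tends to zero uniformly on $\mathcal B$, by Proposition 2.1(b) and $\mathbb E\hat v\le v$. Since $\eta\to0$, Theorem 3.3 and (6.10) yield

$$\limsup_nn\sup_{\mathcal B}\mathcal R(\tilde\beta_n)\le V(\Gamma).$$

*Step 3: the lower bound.* Let $w_j$ be orthonormal eigenvectors of $\Sigma$ for its positive eigenvalues $\sigma_j$. Evaluating the inequality $J_\nu^{-1}\ge\sigma_jw_j\otimes w_j$ at $J_\nu w_j$ gives $\langle w_j,J_\nu w_j\rangle\le1/\sigma_j$.

Let $\|f\|_\Gamma^2=\lim_{\nu\downarrow0}\langle f,(\Gamma+\nu)^{-1}f\rangle$ be the squared Cameron–Martin norm. By monotone convergence,

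$$\mathbb E_X\|Xw_j\|_\Gamma^2\le1/\sigma_j . \tag{6.11}$$

Consider $\beta=\beta^0+\sum_{j\le l}\theta_jw_j$, where $\beta^0$ is the center of $\mathcal B$. Give the $\theta_j$ independent smooth priors with finite Fisher information $\mathcal I_0$, and with supports so small that $\beta\in\mathcal B$. When the other coordinates are fixed, the model in $\theta_j$ is a Gaussian shift with information $\mathcal I_{nj}=\sum_i\|X_iw_j\|_\Gamma^2$.

The van Trees inequality (Gill and Levit [9]) bounds the Bayes quadratic risk for $\theta_j$ from below by $(\mathcal I_{nj}+\mathcal I_0)^{-1}$. Summing over $j$ and using (6.11) and the strong law, we get

$$\liminf_nn\inf_{\check\beta}\sup_{\mathcal B}\mathcal R(\check\beta)\ge\sum_{j\le l}\sigma_j .$$

Letting $l$ increase to the rank of $\Sigma$ completes the proof. □

### 6.4. Proof of Proposition 3.5

Write $\check\beta=\hat\beta-\psi$ and $\xi=\hat\beta-\beta$.

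(a) Fix an injective $\Gamma$, and let $R_0$ be the corresponding risk of $\hat\beta$. For $0<b<1$, the triangle inequality gives $\mathbb E\|\psi\|^2\le4bR_0$ under $(\beta',b\Gamma)$, for every $\beta'$.

When $n=q$, the full design matrix $\mathbf X$ is invertible. The law of $Y$ under $(\beta,\Gamma)$ is then a mixture of its laws under $(\beta+\mathbf X^{-1}\epsilon',b\Gamma)$, where the $\epsilon_i'$ are i.i.d. centered Gaussian with covariance $(1-b)\Gamma$. So $\mathbb E\|\psi\|^2\le4bR_0$ also holds under $(\beta,\Gamma)$. Letting $b\to0$ proves (a).

(b) Give $\beta$ the prior $N(0,T\,\mathrm{Id})$, and first take $\Gamma=\mathrm{Id}$. Then $\xi\sim N(0,G^{-1})$ is independent of the residuals, and $\mathbb E[\xi\mid Y]=G^{-1}(G^{-1}+T)^{-1}\hat\beta$. The hypothesis gives $\mathbb E\|\psi\|^2\le2\,\mathbb E\langle\xi,\psi\rangle$, whence

$$\mathbb E\|\psi\|^2\le4\,\mathbb E\big\|\mathbb E[\xi\mid Y]\big\|^2=4\operatorname{tr}\{G^{-2}(G^{-1}+T)^{-1}\}\longrightarrow0\qquad(T\to\infty).$$

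Replacing $\mathrm{Id}$ by an invertible $\Gamma$ changes the law of $(\beta,\epsilon)$ by a fixed density that depends on $\epsilon$ alone. Thus $\psi\to0$ in probability under $\Gamma$ as well. By Fatou's lemma, the Bayes risks under $\Gamma$ have lower limit at least $\mathbb E\|\xi\|^2=\mathcal R(\hat\beta)$. The reverse inequality is the hypothesis. □

### 6.5. Proofs of the results of Section 4

*Proof of Corollary 4.1.* Here $\Sigma=(\mathbb E_X[X^*\Gamma^{-1}X])^{-1}$ and $\mathcal R(\hat\beta_{GLS})=\operatorname{tr}\{(\sum_iX_i^*\Gamma^{-1}X_i)^{-1}\}$. Hence $n\mathcal R(\hat\beta_{GLS})\to V(\Gamma)>0$, and Theorem 3.4 applies. □

*Proof of Corollary 4.2.* Hypothesis (A3) holds with $n_0=3$, and $n\mathcal R(\hat\beta)\to\int_0^1t/(1+t)\,dt>0$. It suffices to show that $V(\Gamma)=0$.

Otherwise (6.11) provides $w\ne0$ with $\mathbb E_X\|Xw\|_\Gamma^2<\infty$. Since $\mathbb E_XX=1$, Jensen's inequality gives $\|w\|_\Gamma<\infty$. So $w$ and, almost surely, $Xw$ have absolutely continuous versions. On a closed interval where $w$ does not vanish, $X=(Xw)/w$ would then be absolutely continuous. This is impossible for a Brownian path. □
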